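# Memory Lower Bounds for UCT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monte-Carlo search algorithm UCT selects moves from stored statistics, and in practice these must fit into a bounded table. Kocsis, Szepesvári and Willemson proposed the replacement scheme TwoBigP for this purpose and left the limited memory case open. In this paper we determine how large their table must be. For complete game trees with fixed branching factor and $N$ nodes, and a random hash function, a table size of order $N^{5/4}$ is sufficient, and in the worst case necessary, for convergence to an optimal move with high probability. The table must therefore be polynomially larger than the whole tree. We also study arbitrary schemes that keep or erase whole positions. On an explicit win-loss game, the bias after $n$ episodes can be made $O(\ln n/n)$ if the table holds the entire winning strategy. With one position less, it is $\Omega(n^{-1/2})$ for every such scheme. Below a capacity proportional to the branching factor times the depth, it is $\Omega(1/\ln n)$.

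## 1 Introduction

Transposition tables have long been a standard part of game programs [2]. In alpha-beta search they only save time, because a lost entry can be recomputed. In UCT [5, 6] the stored counts and averages determine which episodes are generated. A lost entry changes the later samples, and these in turn decide which entries are lost next.

Kocsis, Szepesvári and Willemson [6] stated that UCT with unlimited memory is consistent and has bias $O(\ln n/n)$. For limited memory they proposed to play at random whenever a move cannot be stored, and to manage the table by a two-level scheme called TwoBigP. This worked well on random trees, with tables much smaller than the number of nodes searched. They posed the theory of the limited memory case as an open problem. We ask two questions: (1) how large must a TwoBigP table be for UCT to remain consistent, and (2) how far can a better replacement scheme preserve the rate of convergence?

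Under random hashing, the worst-case answer to the first question is $\Theta(N^{5/4})$ for complete trees with $N$ nodes and fixed branching factor. About $\sqrt N$ entries are needed to prove the best move. With $M\ge N$ buckets, each of them meets two competitors with probability about $(N/M)^2$, and the product of these quantities is 1 at $M=N^{5/4}$. One might expect TwoBigP to repair such a collision, since the opponent steers the search towards a damaged position and the scheme favours frequently visited positions. The main work is to construct a tree on which this never happens.

For the second question we allow any scheme that keeps or erases whole positions, even one that knows the game. We give a game on which the rate $\ln n/n$ requires room for every position of the winning strategy.

The models and results are given in Section 2, and our conclusions in Section 3. Four technical lemmas are proved in Appendix A. No theorem of [6] is used in the proofs.

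## 2 UCT with limited memory

### 2.1 The algorithm

We consider complete trees with branching factor $K\ge2$ and depth $D$. MAX moves at even depths and MIN at odd depths. A move is identified with the node it leads to. The number of non-root nodes is $N$, so $K^D\le N<2K^D$. Each leaf produces i.i.d. payoffs in $[0,1]$, and in all our lower bounds the payoffs are deterministic. The *reward* of an episode is its payoff for MAX, and one minus its payoff for MIN.

The *entry* of a move holds a count $s$ and an average reward $r$. At each node UCT applies the rule UCB1 [1]. It selects a move with count zero if there is one. Otherwise it selects a move maximising the *index*

$$r+\sqrt{2\ln t/s},$$

where $t$ is the sum of the counts of the moves at that node. Ties are broken in the order of generation or uniformly at random. When stopped, UCT returns the root move with the highest average.

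We write $T_x(n)$ for the number of the first $n$ episodes that pass through $x$, and $\overline X_n$ for the average payoff of all $n$ episodes. The *bias* is the distance of $\mathbb E[\overline X_n]$ from the minimax value.

### 2.2 Two models of the table

**TwoBigP.** The scheme is described only briefly in [6], and we make it precise as follows. There are $M$ buckets with two slots each, and the entry of $x$ can be kept only in bucket $h(x)$. The *priority* of $x$ is the total number of times its parent has been reached, including the current episode.

When a played move has no entry, a new entry is offered to its bucket at the end of the episode. It takes the first slot if that slot is empty or holds a deeper node. The entry left over, whether new or displaced, takes the second slot if that slot is empty or holds a node of lower priority. An entry left without a slot is discarded. Equalities may be resolved by any fixed convention. Note that *the priority in a second slot never decreases*.

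A move without an entry is *blocked* if its entry would be refused. Otherwise it is treated as having count zero. At a node with a blocked move, UCT plays uniformly at random. Our proofs also cover the variant in [6] that may play a stored move instead.

**Assumption 1** *The values $h(x)$ are independent and uniform on the $M$ buckets. The tree is fixed before $h$ is drawn.*

A node is *safe* if it is strictly shallower than every other node hashed to its bucket. A safe node is never blocked and never loses its entry. The same is true of a node whose bucket receives at most two nodes. An internal node is *intact* if none of its children is ever blocked or loses its entry.

**Arbitrary schemes.** In the second model the entries of the $K$ moves of a position are kept or erased together. At a position without statistics, UCT plays uniformly at random. After each episode the statistics of all positions on its path are created or updated. A *scheme of capacity $S$* then erases any positions it wishes, leaving at most $S$. It may be randomised, and it may know the tree and the entire past, but not the future random choices. Refusing to store a position is the same as erasing it at once. This model does not contain TwoBigP, which erases single entries.

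### 2.3 Theoretical analysis

We first study a single node with arbitrary rewards (Theorem 2), and deduce a sufficient table size for TwoBigP (Theorem 3). The next two theorems concern arbitrary schemes. The main result, Theorem 6, shows that the size in Theorem 3 is necessary.

A *run* is a sequence of visits to a node during which UCB1 starts from empty statistics and loses none. The visits to an intact node form a run. Two properties of runs follow directly from the form of the index.

**(U1)** If a move with count $s\ge1$ is selected after $t$ visits, while another move has an average higher by at least $\delta>0$, then $s\le 2\ln t/\delta^2$.

**(U2)** As long as all rewards of a set of moves equal one common number, the counts of these moves differ by at most one.

**Theorem 2** *Let $d$ be sufficiently large in terms of $K$, and put*

$$\beta_d(t)=e^{3d}+1+K+\sqrt{2Kt\ln t}.$$

*Every run with rewards in $[0,1]$ has the following properties.*

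*(a) After $\lceil e^{3d}\rceil$ visits, every move has count at least $d$.*

*(b) Suppose that during the first $t$ visits some move has average reward at least $a\in[0,1]$ whenever its count is at least $d$. Then these visits have total reward at least $at-\beta_d(t)$. If $t\ge e^{4d}$, their average reward is at least $a-2e^{-d}$.*

*Proof.* Let $t_1=\lceil e^{3d}\rceil$. Some move is played at least $t_1/K$ times in the first $t_1$ visits. Just before the last of these plays, its count and the number $t'$ of completed visits are both at least $t_1/K-1\ge e^{2d}$. Its index is then at most 2, and hence so is every index. Thus every count is at least $(\ln t')/2\ge d$, which proves (a).

By (a), every move selected after visit $t_1$ has index at least $a$. Suppose that such a move has count $s$ after visit $t$. Its index at its last selection shows that its total reward is at least

$$a(s-1)-\sqrt{2s\ln t}. \tag{1}$$

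The moves not selected after visit $t_1$ account for at most $t_1$ visits. Summing (1) and applying the Cauchy–Schwarz inequality gives the bound $at-\beta_d(t)$. Finally, $\beta_d(t)\le2e^{-d}t$ for $t\ge e^{4d}$ and large $d$. ∎

**Theorem 3 (Consistency)** *Let Assumption 1 hold. On every tree, with probability at least $1-2KN^{5/2}/M^2$, UCT with TwoBigP returns an optimal move for all sufficiently large $n$.*

*Proof.* Fix an optimal move at every internal node. This defines a strategy $\sigma$ for MAX and a strategy $\tau$ for MIN. Call a node *critical* if it is an internal MAX node reachable under $\sigma$, or an internal MIN node reachable under $\tau$.

There are at most $2K^{D/2}$ critical nodes of each kind, so they have at most $4K\sqrt N$ children. A given node shares its bucket with two or more others with probability at most $N^2/(2M^2)$. Hence all critical nodes are intact with the stated probability. Assume this. Assume also that the averages at the leaves obey the strong law of large numbers, which holds almost surely.

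We claim that at every node that is reachable under $\sigma$ and visited infinitely often, the lower limit of the average payoff is at least the minimax value. This holds at the leaves, and we proceed upwards.

At a MIN node the average is a convex combination of the averages of the children, whatever the table does. Children visited finitely often have vanishing weight, and no child has a lower value than the node. At a MAX node, Theorem 2(a) shows that the move of $\sigma$ is played infinitely often. Theorem 2(b), with $d$ arbitrarily large, transfers the bound from this move to the node. This proves the claim.

Symmetrically, the upper limits at nodes reachable under $\tau$ are at most their values. The root is intact, so every root move is played infinitely often. The move of $\sigma$ therefore eventually has a higher average than every suboptimal root move. ∎

With unlimited memory every node is intact, and the same proof gives consistency with probability one.

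The lower bounds use the following game. A *quiz with $k$ turns* is a tree rooted at a MAX node, with one move *marked* at each MAX node of the first $k$ turns. The payoff is 1 if MAX plays a marked move at each of these turns, and 0 otherwise. A quiz needs depth $2k-1$ and has value 1. A node is *live* if MAX has played only marked moves on the way to it.

In the next two theorems the tree is a quiz with $m+1$ turns and depth $2m+1$, where $m\ge1$. Its winning strategy consists of

$$P=1+K+\dots+K^m$$

live MAX nodes. Let $W_n$ be the number of *losses* (payoffs 0) in the first $n$ episodes. The bias is $\mathbb E[W_n]/n$. The erasures of a node divide its visits into runs, each of which starts with a uniformly random move. We truncate all runs at episode $n$.

**Theorem 4** *Consider this quiz under schemes of capacity $S$. There are constants $C,\gamma>0$ and $n_0$, depending only on $K$ and $m$, such that the following hold for $n\ge n_0$.*

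*(a) If $S\ge P$, a scheme that never erases a live MAX node has bias at most $C\ln n/n$.*

*(b) If $S<P$, every scheme has bias at least $\gamma/\sqrt n$.*

*Proof.* (a) We show from the leaves upwards that each live node has at most $A\ln(es)$ losses in its first $s$ visits, for some constant $A$. A live leaf has none, so we may start with $A=2$. A MIN node multiplies $A$ by at most $K$, however it plays. A live MAX node multiplies it by at most $5K$, by Lemma 7.

(b) Call an episode *blind* if it reaches a live MAX node without statistics. At the first such node MAX errs with conditional probability at least $1/2$. The expected number of blind episodes is therefore at most $2\mathbb E[W_n]$.

A *pair* $(u,y)$ consists of an internal live MIN node $u$ and one of its moves $y$. There are $P-1$ pairs. For an integer $r$, put $R=r(4K+1)$ and $L=R^m$. Fix $r$ so large that $P(1-1/K)^r\le1/(2L)$. Divide the episodes into blocks of length $L$. We claim that every complete block contains one of the following:

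1. a loss;
2. a blind episode;
3. for some pair, $4K+1$ consecutive visits in one run of $u$, none of which plays $y$;
4. for some pair, the starts of $r$ consecutive runs of $u$, none of which starts with $y$.

Suppose that 1, 3 and 4 do not occur. Then any $R$ consecutive visits to $u$ within the block include a play of $y$. Otherwise we could cut them into $r$ groups of $4K+1$. Each group would contain the start of a run, since 3 does not occur, and we would obtain 4.

As there is no loss, live MAX nodes pass all their visits to the marked move. By induction, every live MAX node at depth $2i$ is visited at least $R^{m-i}$ times in the block. One of these $P$ nodes had no statistics when the block began. Thus 2 occurs, proving the claim.

The reward of MIN is the indicator of a loss. Summing Lemma 8 over runs and pairs shows that at most $13KP\sqrt n\,W_n$ blocks are of type 3. For a given pair and a given $i\le n$, the probability that runs $i,\dots,i+r-1$ of $u$ exist and none starts with $y$ is at most $(1-1/K)^r$. The expected number of blocks of type 4 is thus at most $n/(2L)$. Altogether,

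$$\lfloor n/L\rfloor\le\big(3+13KP\sqrt n\big)\,\mathbb E[W_n]+\frac n{2L},$$

which gives (b). ∎

For smaller tables no polynomial rate is possible.

**Theorem 5** *On the same quiz, every scheme of capacity $S<Km$ has bias at least $\gamma/\ln n$ for all $n\ge2$, where $\gamma>0$ depends only on $K$.*

*Proof.* Let $u$ be the marked child of the root. Call a move at $u$ *exposed* if fewer than $m$ positions in its subtree have statistics. At the start of every episode some move is exposed, and an exposed move remains so until it is played.

A winning episode through an exposed move passes $m$ live MAX nodes of its subtree, at least one of which has no statistics. Hence each play of an exposed move is a loss with conditional probability at least $1/2$. In particular, the first episode of a run of $u$ is a loss with conditional probability at least $1/(2K)$. The number $J$ of runs therefore satisfies

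$$\mathbb E[J]\le2K\,\mathbb E[W_n]. \tag{2}$$

For a run of $u$, let $\kappa$ be the largest $k$ for which some move has at least $k$ exposed plays in the run, with fewer than $k/4$ losses among the first $k$ of them. Put $\kappa=0$ if there is no such $k$. Conditionally on the past at the start of the run, the Hoeffding–Azuma inequality gives

$$\mathbb P(\kappa\ge k)\le K\sum_{i\ge k}e^{-i/8}\le 9Ke^{-k/8}.$$

The conditional expectation of $e^{\kappa/16}$ is therefore at most a constant $C_1$. Here and below, the constants $C_i$ depend only on $K$.

Suppose that the run has length $t$ and contains $w$ losses. Lemma 9 gives

$$w\ge t/H-K-\sqrt{2Kt\ln t},\qquad H=1+K(\kappa+5+4\ln t).$$

For a suitable $C_2$, the right-hand side is at least $t/(2H)$ whenever $t\ge C_2(\kappa+1)^4$. Thus $t\le C_2(\kappa+1)^4+2Hw$ in all cases. If $\kappa\le16\ln n$, then $H=O(\ln n)$. If $\kappa>16\ln n$, then $t\le n<e^{\kappa/16}$. Either way,

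$$t\le C_3\big(e^{\kappa/16}+w\ln n\big).$$

Summing over the runs and using (2), we obtain

$$\mathbb E[T_u(n)]\le C_3(2KC_1+\ln n)\,\mathbb E[W_n].$$

Every episode that avoids $u$ is a loss, so $n\le T_u(n)+W_n$. The theorem follows. ∎

We now return to TwoBigP and prove the main result.

**Theorem 6 (Lower Bound)** *Let Assumption 1 hold. For every $K\ge2$ and $\epsilon\in(0,1)$ there are constants $\gamma>0$ and $M_0$ with the following property. Whenever*

$$M_0\le M\le\gamma N^{5/4},$$

*there is a tree of depth $D$ with deterministic payoffs, in which one root move has value $1$ and the others have value $7/8$, such that with probability at least $1-\epsilon$ UCT with TwoBigP returns a suboptimal move for all sufficiently large $n$.*

*Proof.* The optimal move will lead to a quiz in which one marked move is kept out of the table by two nodes below the suboptimal moves. We cannot control the rest of the quiz, so MIN may need a very long time to find this weakness. During that time a chain of the type introduced by Coquelin and Munos [3] will keep the optimal move unattractive.

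*Constants.* Given an integer $d_0$, define

$$d_{j+1}=\lceil e^{4d_j}\rceil,\qquad A_j=2(5K)^j,\qquad b_j=\tfrac14(1-2^{-j}).$$

For large $d_0$ we have $(10K)^jd_0\le d_j\le e^{5d_{j-1}}$ for all $j\ge1$. We can therefore fix $d_0\ge32$ so large that Theorem 2 applies to all $d\ge d_0$, that

$$\sum_{j\ge0}2e^{-d_j}\le\frac18,\qquad\sum_{s\ge d_0}e^{-s/128}\le\frac\epsilon4, \tag{3}$$

and that for every $j\ge1$

$$A_j\ln(ed_{j-1}^2)\le2^{-j-3}d_{j-1}^2,\qquad\exp\big(2^{-2j-7}d_{j-1}^2\big)\ge d_j^2. \tag{4}$$

Next fix $k$ with $d_0^2K^{-k}\le\epsilon/4$. Let $m$ be the least integer with $K^{5m}\ge8M^2/\epsilon$. By taking $M_0$ large, we may assume that $m$ is as large as we need. Since $K^{2m}=O(M^{4/5})$ and $M^{4/5}\le2\gamma^{4/5}K^D$, a small enough $\gamma$ ensures $D\ge2m+2k+3$.

*The tree.* We say that a move *pays* $b$ if all leaves below it have payoff $b$.

- The first root move leads to a MIN node $z$. The other root moves pay $7/8$. Their subtrees form the *flat part* of the tree.
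- The first two moves at $z$ lead to MAX nodes $v_m$ and $x_{m+1}$. Any other moves pay 1.
- The node $v_m$ is the root of a quiz with $m+1$ turns, except that the unmarked moves at $v_m$ itself pay $1/2$.
- For $1\le j\le m+1$, the first move at $x_j$ leads to a MIN node $y_j$, and the others pay $b_j$. The first move at $y_j$ leads to $x_{j-1}$, and the others pay 1.
- The node $x_0$, at depth $2m+4$, is the root of a quiz with $k$ turns.

The value of $z$ is 1. We choose the marks of both quizzes independently and uniformly, and independently of $h$. It suffices to prove the probability bound for this random tree, since it then holds for some fixed marking.

*Three events.* Let $\mathcal C$ consist of the $K^m$ live nodes at depth $2m+3$ below $v_m$. Let $\mathcal F$ and $\mathcal G$ consist of the nodes of the flat part at depths $2m+2$ and $2m+3$, respectively. For $c\in\mathcal C$, denote the path from $v_m$ to $c$ by

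$$v_m,\ u_m,\ v_{m-1},\ \dots,\ u_1,\ v_0,\ c .$$

For $(c,f,g)\in\mathcal C\times\mathcal F\times\mathcal G$, let $\Gamma(c,f,g)$ consist of all children of proper ancestors of $v_0$, $x_0$, $f$ or $g$, except $g$ itself.

Let $E_1$ be the event that for some triple $h(c)=h(f)=h(g)$ and all nodes of $\Gamma(c,f,g)$ are safe. Given the marks, Lemma 10 applies with

$$\lambda\ge\frac{K^{5m}}{M^2}\ge\frac8\epsilon,\qquad\eta\le\frac{4K(2m+4)\cdot2K^{2m+4}}{M}=O(M^{-1/5}\ln M).$$

So $E_1$ fails with probability at most $\epsilon/4+2\eta$. On $E_1$, select such a triple as a function of $h$ and the marks, and let $p$ be the parent of $g$. All proper ancestors of $v_0$, $x_0$, $f$ and $p$ are then intact.

Let $q=\lfloor K^{m/2}\rfloor$. Let $E_2$ be the event that no payoff 1 occurs in the first $q$ visits to $u_m$ or in the first $d_0^2$ visits to $x_0$. To bound its probability, fix all randomness except the marks of the quiz at $x_0$, and run the search with all payoffs of that quiz replaced by 0. The leaves reached in its first $d_0^2$ visits do not depend on those marks, and each is a winning leaf with probability $K^{-k}$. The real search agrees with this one until a winning leaf is reached. The same argument applies below $u_m$, with $K^{-m}$ in place of $K^{-k}$. Thus $E_2$ fails with probability at most $\epsilon/4+K^{-m/2}$.

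Draw in advance, for each node and each $s$, the uniform move to be used if its $s$th visit falls back to random play. Let $\xi_1,\xi_2,\dots$ be these moves at $v_0$. Let $E_3$ be the event that

$$2+\#\{i\le s:\xi_i=c\}\le5s/8\quad\text{for all }s\ge d_0 .$$

Given $E_1$, it fails with probability at most $\epsilon/4$, by Hoeffding's inequality and (3).

For large $M_0$, all three events hold with probability at least $1-\epsilon$. We assume them from now on. The rest of the proof is deterministic.

*Step 1: the second visit to $v_0$ is late.* The first $q$ visits to $u_m$ all have payoff 0. By (U2), at most $\lceil q/K^{2m-1}\rceil=1$ of them reaches $v_0$. A second visit to $v_0$ therefore requires a further visit to $u_m$.

By (U1) at $v_m$ with $\delta=1/2$, visit $q+1$ to $u_m$ is preceded by at least $q'=\lceil e^{q/8}\rceil$ visits to $v_m$. All of these have payoff at most $1/2$. Theorem 2(b) at $z$, with $d=d_0$, shows that the first $q'$ payoffs at $z$ have average at most $3/4$. Applying (U1) at the root, with $\delta=1/8$, to the next visit to $z$ gives

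$$T_{v_0}(n)\ge2\quad\Longrightarrow\quad n\ge n_1:=\exp\big(e^{q/8}/128\big). \tag{5}$$

*Step 2: the chain keeps the average at $z$ low.* Call an episode *quiet* if $x_0$ has been visited at most $d_0^2$ times by its end. In a quiet episode, a payoff obtained through $y_j$ is either 1 or at most $b_{j-1}<1/4$, and no payoff 1 is obtained through $x_0$. Apply Lemma 7 successively at $y_1,y_2,\dots$, with the rewards of MIN. It shows that the first $s$ visits to $y_j$, if they are quiet, contain at most $A_j\ln(es)$ payoffs equal to 1. The same bound follows for $x_j$.

We claim that the first episode that is not quiet is preceded by at least $d_j^2$ visits to $x_j$. This is true for $j=0$. If it is true for $j-1$, that episode is preceded by at least $d_{j-1}^2$ visits to $y_j$. By (4), the first $d_{j-1}^2$ of them have average payoff at most

$$b_{j-1}+2^{-j-3}=b_j-2^{-j-3}.$$

By (U1) at $x_j$ and (4), the next visit to $y_j$ is preceded by at least $d_j^2$ visits to $x_j$. This proves the claim.

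Put $\ell=A_{m+1}^2$. At every count $s$ with $\ell\le s\le d_{m+1}^2$, the average payoff of $x_{m+1}$ is at most $1/4+A_{m+1}\ln(es)/s\le1/2$. Theorem 2(b) at $z$, with $d=\ell$, now shows that

$$\text{the average payoff of $z$ is at most $3/4$ at all counts in }[e^{4\ell},\,d_{m+1}]. \tag{6}$$

*Step 3: a condition under which $c$ is blocked.* By (U2), both $T_f(n)$ and $T_p(n)$ equal the floor or the ceiling of

$$\frac{n-T_z(n)}{(K-1)K^{2m+1}}. \tag{7}$$

We claim that $c$ is blocked in episode $n+1$ if

$$T_{v_0}(n)\ge2\quad\text{and}\quad T_p(n)>T_{v_0}(n)+K. \tag{8}$$

Once $p$ has been visited twice, $f$ has been visited, and being safe it holds the first slot of its bucket from then on. In particular, it does so during the last $K$ visits to $p$ up to episode $n$. The siblings of $g$ are safe, so at each of these visits one of the following happens:

- $g$ has an entry, necessarily in the second slot;
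- $g$ is blocked;
- $g$ is played, and its new entry is offered to the bucket;
- a sibling of $g$ is played for the first time.

The last case occurs at most $K-1$ times. In each of the others, the priority in the second slot at the end of the episode is at least the number of visits to $p$ so far. This priority never decreases, so after episode $n$ it is at least $T_p(n)-K+1>T_{v_0}(n)+1$. In episode $n+1$ it therefore exceeds the priority of $c$. Since $c$ is also deeper than $f$, it holds neither slot and can obtain neither. This proves the claim.

*Step 4: $c$ stays blocked.* We show by induction that $c$ is blocked at every visit to $v_0$ from the third on. Assume this for the first $n$ episodes. The following statements refer to counts reached during those episodes.

From the third visit on, the $s$th visit to $v_0$ can have a nonzero payoff only if $\xi_s=c$. By $E_3$, the average payoff of $v_0$ is at most $a_0=5/8$ at all counts from $d_0$ on. Put $a_{j+1}=a_j+2e^{-d_j}$. By (3), all $a_j$ are at most $3/4$.

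Suppose that $j<m$ and that the average of $v_j$ is at most $a_j$ from count $d_j$ on. By Theorem 2(b), the first $t$ visits to $u_{j+1}$ have total payoff at most $a_jt+\beta_{d_j}(t)$. The same bound holds at $v_{j+1}$, because its other moves pay at most $1/2$ and $\beta_{d_j}$ is increasing. Hence the average of $v_{j+1}$ is at most $a_{j+1}$ from count $d_{j+1}$ on.

One more application of Theorem 2(b) shows that the average of $z$ is at most $a_{m+1}\le3/4$ from count $d_{m+1}$ on. Together with (6), this covers all counts from $e^{4\ell}$ on. Then (U1) at the root gives

$$T_{v_0}(n)\le T_z(n)\le e^{4\ell}+1+128\ln n. \tag{9}$$

If $T_{v_0}(n)<2$, there is nothing to prove about episode $n+1$. Otherwise $n\ge n_1$ by (5). Now $\ell$ is singly exponential in $m$, whereas $\ln n_1$ is doubly exponential. For large $m$, every $n\ge n_1$ therefore satisfies

$$n\ge2K^{2m+2}\big(e^{4\ell}+128\ln n+K+3\big).$$

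With (7) and (9), this implies (8). So $c$ is blocked in episode $n+1$, and the induction is complete.

We have shown that the average of $z$ is at most $3/4$ at every count from $e^{4\ell}$ on. By Theorem 2(a) this count is reached. The other root moves have average $7/8$, so from then on UCT always returns one of them. ∎

By (9), the optimal move is played only $O(\ln n)$ times. Returning the most visited move instead would therefore fail as well.

### 2.4 Related research

The closest lower bounds are those of Coquelin and Munos [3], which were corrected and extended by Orseau and Munos [8]. They show that UCT with unlimited memory can need a tower of exponentials to find the best leaf of a chain. Step 2 above is a two-player version of their construction. Their bounds describe a transient, after which UCT finds the optimal move. The failure in Theorem 6 is permanent, and Theorems 4 and 5 concern the asymptotic rate on a fixed tree.

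Shah, Xie and Xu [10] pointed out that the concentration argument in the original analysis of UCT is not valid for stochastic payoffs, and analysed a version with polynomial bonuses. This is why we prove the upper bounds we need directly. The induction over the depth in Theorem 3 follows the plan of [6]. The fact that about $\sqrt N$ nodes suffice to prove a minimax value is classical; see Knuth and Moore [4].

The earlier work that we know on UCT with bounded tables is experimental. Besides [6], it includes the study of memory-bounding techniques by Powley, Cowling and Whitehouse [9]. Two-level tables were studied for alpha-beta search by Breuker, Uiterwijk and van den Herik [2]. We know of no earlier threshold for the table size, and of no lower bound covering all replacement schemes.

Theorems 4 and 5 resemble the paging lower bounds of Sleator and Tarjan [11], where an adversary requests a page missing from the cache. Here the requests are generated by UCB1, and the scheme can influence them. A miss attracts MIN to the position that has just been loaded, which postpones the next miss. Lemmas 8 and 9 limit this effect.

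Our bounds concern the sampling rule of UCT, and do not apply to all search algorithms. Alpha-beta solves deterministic trees in space linear in the depth, and Liau et al. [7] obtain logarithmic regret for stochastic bandits with a constant number of words.

## 3 Conclusions

We have determined how far the consistency of UCT extends to the table proposed for it. With TwoBigP, random hashing and a fixed branching factor, the worst-case threshold on complete trees is of order $N^{5/4}$. Below it, one collision can make the search return a wrong move for ever. For schemes that keep or erase whole positions, we found the exact capacity at which the rate $\ln n/n$ becomes attainable on a quiz.

These are worst-case results. The tree of Theorem 6 depends on the table size and has a large region of equal payoffs. It does not contradict the experiments of [6], which used random P-games and preorder hash keys. The table size needed for P-games remains open, and so does the question whether the rates in Theorems 4(b) and 5 can be attained.

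## A Technical Details

The first three lemmas are deterministic statements about a single run.

**Lemma 7** *Let $A\ge2$. Suppose that in a run all moves except $x$ always give reward $0$, and that for every count $s$ reached by $x$, at most $A\ln(es)$ of its first $s$ rewards are below $3/4$. Then at most $5KA\ln(et)$ of the first $t$ rewards of the run are below $3/4$.*

*Proof.* Suppose that a move $y\ne x$ with count $s'\ge1$ is selected during the first $t$ visits, when $x$ has count $s$ and average $r$. Comparing the indices gives $s'\le s$. If $r\ge1/2$, then $s'\le8\ln t$ by (U1). If $r<1/2$, more than $s/3$ of the rewards of $x$ are below $3/4$, so $s'\le s\le3A\ln(et)$.

Hence $y$ is played at most $4A\ln(et)+1\le5A\ln(et)$ times. Summing over $y$ and adding the low rewards of $x$ gives the result. ∎

The next lemma shows that a run with few rewards seldom neglects a move.

**Lemma 8** *Consider a run of length at most $n$, with rewards in $\{0,1\}$ and total reward $w$. For each move $y$, there are at most $13Kw\sqrt n$ intervals of $4K+1$ consecutive visits in which $y$ is not played.*

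*Proof.* After $t$ visits, put $b=\sqrt{2\ln\max(t,2)}>1$. For a move $x$ with count $s$ and total reward $w_x$, define

$$\omega_x=\frac{w_x}b,\qquad\phi_x=\frac{s^2}{(\sqrt s+\omega_x)^2},$$

with $\phi_x=0$ if $s=0$. Once all moves have been tried, the index of $x$ is $b/\sqrt{\phi_x}$. So UCB1 always selects a move with minimal $\phi_x$. Writing $\theta=\omega_x/\sqrt s$, we have

$$\frac{\partial\phi_x}{\partial s}=\frac{1+2\theta}{(1+\theta)^3},\qquad\left|\frac{\partial\phi_x}{\partial\omega_x}\right|\le2\sqrt n .$$

Split each update into two stages. The first increases the count of the selected move. This raises its $\phi$ by an amount in $[0,1]$, and by at least $3/8$ unless $1\le s<w^2$. Call the visit *slow* in this exceptional case. There are at most $K\min(w^2,n)\le Kw\sqrt n$ slow visits.

The second stage updates all the $\omega_x$. They start at zero, stay nonnegative, and increase by at most $w$ in total. Their total variation is thus at most $2w$. The absolute changes of all the $\phi_x$ in all second stages therefore sum to at most $4w\sqrt n$.

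Fewer than $K$ visits precede the first play of $y$. Now let $y$ be played at visit $j$, and let $j+1,\dots,j+G$ be the maximal following interval without $y$. Let $Z$ be the number of slow visits in this interval. Let $V$ be the sum of the absolute second-stage changes during visits $j,\dots,j+G$.

Suppose that $x$ is played in $k\ge1$ visits of the interval that are not slow. Before visit $j$ we had $\phi_y\le\phi_x$. Before the last play of $x$ in the interval we had $\phi_x\le\phi_y$. Hence $\frac38(k-1)\le1+V$, and so $k\le4+3V$.

It follows that $G\le4K+3KV+Z$. The interval thus contains at most $3KV+Z$ subintervals of length $4K+1$. The ranges $j,\dots,j+G$ belonging to different plays of $y$ are disjoint, so the total is at most $12Kw\sqrt n+Kw\sqrt n$. ∎

The following lemma is the source of the logarithm in Theorem 5. The selected index cannot fall below that of a waiting move, and each play lowers an index only slightly.

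**Lemma 9** *Consider a run of length $t$ with rewards in $\{0,1\}$. Suppose that before each visit a nonempty set of moves is designated as exposed, and that an exposed move remains exposed until it is played. Let $\kappa\ge0$ be an integer such that, for every $k>\kappa$, the first $k$ exposed plays of any move have total reward at least $k/4$ whenever they exist. Then the total reward of the run is at least*

$$t/H-K-\sqrt{2Kt\ln t},\qquad H=1+K(\kappa+5+4\ln t).$$

*Proof.* We may assume that $t>K$. Put $t_0=K$. Given $t_i<t$, choose a move $x_i$ that is exposed before visit $t_i+1$, and let $I_i$ be its index at that moment. Let $t_{i+1}$ be the next visit at which $x_i$ is played, or $t$ if there is none.

Put $\mu_{-1}=1$ and $\mu_i=\min(\mu_{i-1},I_i)$. The index of a move does not decrease while it waits. Hence all moves selected at visits $K+1,\dots,t_{i+1}$ have index at least $\mu_i$.

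If $x_i$ has been played only once by visit $t_i$, then $I_i\ge\sqrt{2\ln2}>1$ and $\mu_i=\mu_{i-1}$. Otherwise consider its latest play up to visit $t_i$. Let $s$, $w$ and $I$ be its count, total reward and index just before that play. Then

$$I\ge\mu_{i-1},\qquad I_i\ge\frac s{s+1}\,I,\qquad sI\ge w+1 .$$

Consequently,

$$\frac1{\mu_i}\le\frac1{\mu_{i-1}}+\frac1{w+1}.$$

Suppose that $x_i$ occurs $k$ times among $x_0,\dots,x_{i-1}$. It has then had at least $k$ exposed plays by visit $t_i$, so $w+1\ge k/4$ if $k>\kappa$. The total increase of $1/\mu_i$ due to any one move is therefore at most

$$\kappa+1+4\sum_{k=1}^t\frac1k\le\kappa+5+4\ln t .$$

Thus every move selected after visit $K$ has index at least $1/H$. The bound (1) now holds for every move with $a=1/H$, trivially so for a move played only once. Summing over the moves gives the result. ∎

The last lemma supplies the collision used in Theorem 6.

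**Lemma 10** *Let Assumption 1 hold, and let $\mathcal U$ be the set of non-root nodes up to some depth. Let $\mathcal C,\mathcal F,\mathcal G\subseteq\mathcal U$ be disjoint and nonempty, with every node of $\mathcal F$ shallower than every node of $\mathcal C\cup\mathcal G$. To each triple $(c,f,g)\in\mathcal C\times\mathcal F\times\mathcal G$ attach a set $\Gamma(c,f,g)\subseteq\mathcal U\setminus\{c,g\}$ of size at most $L$, where $L\ge1$. Put*

$$\lambda=|\mathcal C||\mathcal F||\mathcal G|/M^2,\qquad\eta=L|\mathcal U|/M .$$

*With probability at least $1-2\eta-2/\lambda$, some triple has $h(c)=h(f)=h(g)$ and all nodes of $\Gamma(c,f,g)$ safe.*

*Proof.* We may assume that $\eta\le1$. Let $X$ count the triples with $h(c)=h(f)=h(g)$, and let $Y\le X$ count those that also satisfy the safety condition. Then $\mathbb E[X]=\lambda$.

Condition on the collision of a given triple. Let $x\in\Gamma(c,f,g)$, and let $y\ne x$ be a node no deeper than $x$. These two nodes cannot both belong to the triple, since that would force $x=f$ and make $y$ deeper than $x$. So they collide with conditional probability $1/M$. A union bound gives $\mathbb E[Y]\ge(1-\eta)\lambda$.

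Two triples sharing at most one node both collide with probability $M^{-4}$. For triples sharing exactly two nodes, the probability is $M^{-3}$. Hence

$$\mathbb E[X^2]\le\lambda^2+\lambda\,\frac{|\mathcal C|+|\mathcal F|+|\mathcal G|}M+\lambda\le\lambda^2+2\lambda .$$

By the Cauchy–Schwarz inequality,

$$\mathbb P(Y>0)\ge\frac{\mathbb E[Y]^2}{\mathbb E[X^2]}\ge(1-\eta)^2\frac\lambda{\lambda+2}\ge1-2\eta-\frac2\lambda .\qquad∎$$
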